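# Kernel Approximation of Wasserstein and Fisher–Rao Geometry in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernel approximations of the Wasserstein and Fisher–Rao geometries as the dimension $d$ grows. For the Gaussian kernel, we determine the Stein distance needed to carry a Gaussian to within Wasserstein distance $\varepsilon$ of an arbitrary probability measure on the unit ball. Its worst-case value is $(\alpha+o(1))\,d\log d$, where $(1+\alpha)^{1+\alpha}\alpha^{-\alpha}=1/\varepsilon$. The Stein geometry therefore has no curse of dimensionality, even for targets without smoothness or structure. We then prove that a ridge parameter polynomially small in $d$ suffices for the kernel-approximate Wasserstein distance to reproduce optimal transport costs to any fixed accuracy. The Fisher–Rao geometry behaves in the opposite way. Its kernelized distance to the same neighborhoods can be $d^{(\alpha/2-o(1))d}$ or more, which bounds the speed of its gradient flows for every energy.

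## 1 Introduction

A distribution can be deformed by transport or by reweighting,
$$
\dot\mu=-\operatorname{div}(\mu v)\qquad\text{or}\qquad \dot\mu=\mu r .
$$
Measuring the velocity $v$ or the growth field $r$ in $L^2_\mu$ gives the Wasserstein or the Fisher–Rao geometry. Zhu and Mielke (2024) showed that fitting these fields by kernel ridge regression preserves the gradient structure but changes the geometry. The metric acquires a term $\lambda\|\cdot\|_{\mathcal H}^2$, where $\mathcal H$ is a reproducing kernel Hilbert space (RKHS). In the Fisher–Rao case they justified the limit $\lambda\to0$ in fixed dimension. We ask how much of each geometry survives when $d$ is large and $\lambda$ is not exponentially small. Two applications lead to this question.

**Sampling.** Stein variational gradient descent is a gradient flow for the metric $\|v\|_{\mathcal H}$ (Liu and Wang, 2016; Duncan et al., 2023). Quantitative comparisons of its regularized version with the Wasserstein flow use source conditions, which require the true velocity to be well approximated in $\mathcal H$ (He et al., 2022, 2026). Such conditions are restrictive in high dimension, where kernel regression with polynomially many samples fits only polynomials of bounded degree (Ghorbani et al., 2021).

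**Generative modeling.** A continuous-time generative model pushes a Gaussian forward along a flow. The least possible value of $\int\|v_t\|\,dt$ measures the complexity of the target for the chosen class of fields (Cheng et al., 2026; Dogariu and Bruna, 2026). For an RKHS this value is the Stein distance.

At a fixed accuracy there are doubly exponentially many distinguishable targets, so one might expect exponential costs in both geometries. We prove that this is true for reweighting and false for transport. The table gives the worst case over all targets on the unit ball.

| | Transport | Reweighting |
|---|---|---|
| Kernelized distance from the Gaussian, at accuracy $\varepsilon$ | $(\alpha+o(1))\,d\log d$ (Theorem 3.1) | at least $d^{(\alpha/2-o(1))d}$ (Theorem 4.1) |
| Ridge parameter that recovers the original distance | $\lambda\le d^{-C(\varepsilon)}$ suffices (Theorem 3.3) | $\lambda\le d^{-(\alpha-o(1))d}$ is necessary (Corollary 4.2) |

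To our knowledge, these are the first bounds polynomial in $d$ for the Stein distance to arbitrary targets.

The difference comes from composition. A flow can contract one coordinate by $e^{-T}$, add to it a function scaled by $e^{-T}$, and expand it again. It thereby uses a function of RKHS norm $e^T$ at length about $2T$. We use this once, to store an entire output point in the digits of one coordinate, and we perform all other operations at lower-order cost. A metric entropy argument shows that no flow does better.

**Organization of the paper.** Section 2 recalls the distances and the Gaussian RKHS. Sections 3 and 4 state the results for transport and for reweighting. Section 5 contains the main construction and the lower bounds. The remaining proofs are in Section 6, and the appendix records the origin of the ideas we use.

**Notation.** We write $B$ for the closed unit ball of $\mathbb R^d$ and $\mathcal P(B)$ for the probability measures on it. The reference measure is $\gamma=N(0,I/d)$, which concentrates near the unit sphere. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $d\to\infty$ with all other parameters fixed, and they are uniform in the measures involved. The function
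$$
g(\beta)=(1+\beta)\log(1+\beta)-\beta\log\beta
$$
is an increasing bijection of $(0,\infty)$. By Stirling's formula,
$$
\frac1m\log\binom{m+\kappa}{m}\to g(\beta)\quad\text{as } m\to\infty,\ \kappa/m\to\beta. \tag{1.1}
$$
For $\varepsilon\in(0,1)$ we define $\alpha(\varepsilon)$ by $g(\alpha(\varepsilon))=\log(1/\varepsilon)$. For example, $\alpha(1/4)=1$, and $\alpha(\varepsilon)\sim1/(e\varepsilon)$ as $\varepsilon\to0$.

## 2 Preliminaries

### 2.1 Dynamic formulations

Let $\mathcal H$ be the RKHS of $k(x,y)=e^{-|x-y|^2/2}$ on $\mathbb R^d$. For a vector field, $\|v\|_{\mathcal H}^2$ is the sum of the squared norms of its components. The Stein distance and the kernel-approximate Wasserstein distance are
$$
\mathrm{Stein}^2(\mu,\sigma)=\inf\int_0^1\|v_t\|_{\mathcal H}^2\,dt,\qquad
W_\lambda^2(\mu,\sigma)=\inf\int_0^1\Big(\|v_t\|_{L^2_{\mu_t}}^2+\lambda\|v_t\|_{\mathcal H}^2\Big)dt .
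$$
Here $\mu_t$ is the image of $\mu$ under the flow of $v\in L^2(0,1;\mathcal H^d)$, and the constraint is $\mu_1=\sigma$.

On any time interval, we call $\int\|v_t\|_{\mathcal H}\,dt$ the *length* of the flow and $\int\|v_t\|_{L^2_{\mu_t}}dt$ its *kinetic length*. By reparametrization, the Stein distance is the infimum of the lengths, and every connecting flow satisfies
$$
W_2\le W_\lambda\le\text{kinetic length}+\sqrt\lambda\cdot\text{length}. \tag{2.1}
$$

Replacing transport by $\dot\mu=\mu r$ defines the kernelized and kernel-approximate Fisher–Rao distances $\mathrm{FR}_k$ and $\mathrm{FR}_\lambda$ on positive measures. Since $\log(d\mu_1/d\mu_0)=\int_0^1r_t\,dt$, the measures at finite distance from $\gamma$ have the form $e^f\gamma$ with $f\in\mathcal H$, and
$$
\mathrm{FR}_k(\gamma,e^f\gamma)=\|f\|_{\mathcal H},\qquad \mathrm{FR}_\lambda\ge\sqrt\lambda\,\mathrm{FR}_k. \tag{2.2}
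$$

### 2.2 The Gaussian reproducing kernel Hilbert space

Put $G(x)=e^{-|x|^2/2}$ in any dimension. The functions $Gx^{\mathbf k}/\sqrt{\mathbf k!}$, $\mathbf k\in\mathbb N_0^d$, form an orthonormal basis of $\mathcal H$ (Steinwart and Christmann, 2008, Section 4.4). With the unitary Fourier transform,
$$
\Big\|G\sum_{\mathbf k}p_{\mathbf k}x^{\mathbf k}\Big\|_{\mathcal H}^2=\sum_{\mathbf k}\mathbf k!\,|p_{\mathbf k}|^2,\qquad
\|f\|_{\mathcal H}^2=(2\pi)^{-d/2}\int|\hat f(\omega)|^2e^{|\omega|^2/2}d\omega. \tag{2.3}
$$
Every $v\in\mathcal H^d$ is entire. The Cauchy–Schwarz inequality and the reproducing property give
$$
|v(z)|\le e^{|\operatorname{Im}z|^2}\|v\|_{\mathcal H}\quad(z\in\mathbb C^d),\qquad
\|Dv(x)\|_{\rm op}\le\|v\|_{\mathcal H}\quad(x\in\mathbb R^d). \tag{2.4}
$$

We describe fields by their differential equations. Coordinates that are not mentioned stay fixed, and $G$ without an argument means $G(x)$ for the full vector $x$.

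**Scaling flows.** Split $x=(x_I,x')$ along a set $I$ of coordinates. To *expand* or *contract* $x_I$ means to run $\dot x_I=\pm Gx_I$. This field has norm $\sqrt{|I|}$. In any dimension define
$$
\Psi(x)=\chi(|x|)\,x,\qquad \chi(r)=\exp\int_0^r\frac{e^{s^2/2}-1}{s}\,ds .
$$
Differentiation shows that
$$
\Psi(x_I(t))=e^{\pm\varrho t}\,\Psi(x_I(0)),\qquad \varrho=G(x'). \tag{2.5}
$$
The map $\Psi$ is a bijection with a 1-Lipschitz inverse. It satisfies $|\Psi|\le2$ on $B$, and $\Psi^{\pm1}(x)=(1+O(|x|^2))x$ near the origin.

**Rotations.** The measure $\gamma$ and all our distances are rotation invariant. The average of $\sum_jx_j^4$ over rotations is $3|x|^4/(d+2)$. Given a finite measure $\pi$, we may therefore choose the axes so that
$$
\int\sum_jx_j^4\,d\pi\le\frac3d\int|x|^4d\pi. \tag{2.6}
$$
If $x^\Lambda$ denotes $x$ with its entries clipped to $[-\Lambda/\sqrt d,\Lambda/\sqrt d]$, then
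$$
|x-x^\Lambda|^2\le\frac d{\Lambda^2}\sum_jx_j^4,\qquad |x_I|^4\le|I|\sum_jx_j^4. \tag{2.7}
$$

## 3 Stein and kernel-approximate Wasserstein geometry

### 3.1 The radius of the Stein geometry

Flows are diffeomorphisms, so a general target can only be reached approximately. We set
$$
\mathsf S_\varepsilon(\nu)=\inf\{\mathrm{Stein}(\gamma,\sigma):\ W_2(\sigma,\nu)\le\varepsilon\}.
$$

**Theorem 3.1 (Sharp radius of the Stein geometry).** *For every $\varepsilon\in(0,1)$,*
$$
\lim_{d\to\infty}\ \frac1{d\log d}\ \sup_{\nu\in\mathcal P(B)}\mathsf S_\varepsilon(\nu)=\alpha(\varepsilon).
$$

The constant can be read as follows. A target at accuracy $\varepsilon$ has about $\varepsilon^{-d}$ degrees of freedom, and so does a polynomial of degree $\alpha d$. Using such a polynomial requires an amplification by about $d^{\alpha d/2}$. The flow pays the logarithm of this factor twice, once to contract and once to expand.

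It follows that one minimizing-movement step of polynomial size reaches nearly the global minimum of any Lipschitz energy.

**Corollary 3.2 (One minimizing-movement step).** *Let $\varepsilon\in(0,1)$, $d\ge d_0(\varepsilon)$ and $\tau\ge\varepsilon^{-1}(\alpha(\varepsilon)\,d\log d)^2$. Every energy $F$ that is 1-Lipschitz for $W_2$ satisfies*
$$
\inf_\sigma\Big\{F(\sigma)+\frac1{2\tau}\mathrm{Stein}^2(\gamma,\sigma)\Big\}\le\inf_{\mathcal P(B)}F+2\varepsilon .
$$

*Proof.* By Theorem 3.1, the left side is at most $F(\nu)+\varepsilon+(\frac12+o(1))\varepsilon$ for every $\nu\in\mathcal P(B)$. ∎

### 3.2 Recovering the Wasserstein distance

The flows behind Theorem 3.1 take long detours. At a larger polynomial length, the transport can also be made nearly optimal, and the source can be general.

Call a probability measure $\mu$ *regular* if it has a density of bounded variation and
$$
|D\mu|(\mathbb R^d)\le d^2,\qquad \int_{|x|>2}|x|^4\,d\mu\le e^{-\sqrt d}.
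$$
The measure $\gamma$ is regular for large $d$. Every measure in $\mathcal P(B)$ becomes regular after convolution with the uniform law on a ball of radius $1/d$.

**Theorem 3.3 (A polynomial ridge parameter suffices).** *For every $\varepsilon\in(0,1)$ there are $C$ and $d_0$ with the following property. Let $d\ge d_0$, let $\mu$ be regular, and let $\nu\in\mathcal P(B)$. Then there is a probability measure $\sigma$ such that*
$$
W_2(\sigma,\nu)\le\varepsilon\qquad\text{and}\qquad|W_\lambda(\mu,\sigma)-W_2(\mu,\nu)|\le\varepsilon\quad\text{for all }0<\lambda\le d^{-C}.
$$

No regularity of the optimal velocity is assumed. The proof stores that velocity in a small fraction of the coordinates, where a field of bounded degree can read it.

**Remark 3.4 (Other radial kernels).** Let $\tilde k(x,y)=\int_0^\infty e^{-a|x-y|^2/2}w(a)\,da$, where $w\ge0$ is integrable, independent of $d$, and bounded below near $a=1$. This includes the inverse multiquadric and Matérn kernels. Restricting the integral to $[1,1+1/d]$ shows that the spectral density of $\tilde k$ is at least $c/d$ times that of $k$. Hence $\|v\|_{\tilde{\mathcal H}}=O(\sqrt d)\|v\|_{\mathcal H}$. For these kernels Theorem 3.3 remains true, and $\sup_\nu\mathsf S_\varepsilon(\nu)=O(d^{3/2}\log d)$.

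## 4 Kernelized Fisher–Rao geometry and gradient flows

Reweighting need not preserve mass, so we write $\bar\mu=\mu/\mu(\mathbb R^d)$ and set
$$
\mathsf F_\varepsilon(\nu)=\inf\{\mathrm{FR}_k(\gamma,\mu):\ W_2(\bar\mu,\nu)\le\varepsilon\}.
$$

**Theorem 4.1 (Curse of dimensionality for reweighting).** *Let $\varepsilon\in(0,1)$ and $0<\beta<\alpha(\varepsilon)$. For all large $d$ there is $\nu\in\mathcal P(B)$ with $\mathsf F_\varepsilon(\nu)^2\ge d^{\beta d}$.*

By comparison, the unkernelized Fisher–Rao distance between probability measures never exceeds $2\sqrt2$.

The kernel-approximate Fisher–Rao gradient flows of Zhu and Mielke (2024) have the form $\dot\mu=\mu r$, with the energy-dissipation inequality
$$
F(\mu_t)+\int_0^t\Big(\|r_s\|_{L^2_{\mu_s}}^2+\lambda\|r_s\|_{\mathcal H}^2\Big)ds\le F(\mu_0). \tag{4.1}
$$

**Corollary 4.2 (Lower bound for every energy).** *Let $\nu$ be as in Theorem 4.1. If $W_2(\bar\mu,\nu)\le\varepsilon$, then $\mathrm{FR}_\lambda^2(\gamma,\mu)\ge\lambda d^{\beta d}$. If a curve with $\mu_0=\gamma$ satisfies (4.1) and $W_2(\bar\mu_t,\nu)\le\varepsilon$, then*
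$$
t\,\big(F(\gamma)-\inf F\big)\ge\lambda\,d^{\beta d}.
$$

*Proof.* The first claim follows from (2.2). For the second, combine (4.1) with $\mathrm{FR}_k^2(\gamma,\mu_t)\le t\int_0^t\|r_s\|_{\mathcal H}^2ds$. ∎

## 5 Analysis

### 5.1 Storing and reading information

The construction rests on two lemmas, proved in Section 6. The first stores a table in a polynomial of nearly minimal degree and tolerates errors of fixed size in its argument. It adapts the robust polynomials of Sherstov (2013). We write $\|f\|_1$ for the sum of the absolute values of the coefficients of $f$.

**Lemma 5.1 (Robust interpolation).** *Let $m,\kappa\ge1$ and $K=\binom{m+\kappa}{m}$. There are points $z_1,\dots,z_K\in\mathbb R^m$ such that, for all $\delta\in(0,1)$ and $A'>0$, there are $\eta,C>0$ with the following property. For every $n$ and every $\Phi:\{1,\dots,K\}^n\to[-2,2]$ there is a polynomial $f$ in $y=(y_1,\dots,y_n)\in(\mathbb R^m)^n$ such that:*

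1. *$|f(y)-\Phi(l_1,\dots,l_n)|\le e^{-A'n}$ whenever $|y_i-z_{l_i}|\le\eta$ for all $i$;*
2. *$\|f\|_1\le C^n$;*
3. *each monomial of $f$ is the product of a monomial of degree at most $\kappa$ in every block $y_i$ and a monomial of total degree at most $2\kappa\delta n$.*

The second lemma provides one differential equation that reads an arbitrarily long sequence out of a single initial value. It is a form of the horseshoe construction (Smale, 1967).

**Lemma 5.2 (Reading a sequence).** *For every $\theta\in(0,1)$ there is a polynomial map $U:\mathbb R^4\to\mathbb R^2$ with the following property. For every finite sequence $a_1,\dots,a_N\in[-1,1]$ there is $r\in[-1,1]$ such that the solution of*
$$
u'(\tau)=U(u,\cos\tau,\sin\tau),\qquad u(0)=(r,0),
$$
*satisfies $|u|\le8$ on $[0,2\pi N]$ and*
$$
|u_1(\tau)-a_j|\le\theta\quad\text{for }\tau\in2\pi(j-1)+[0,2],\quad j=1,\dots,N.
$$

### 5.2 The upper bound in Theorem 3.1

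**Parameters.** Fix $\beta>\alpha(\varepsilon)$ and $\delta\in(0,1)$. We make the following choices in order, all independently of $d$ and $\nu$.

- Choose $\varepsilon_1<\varepsilon$ with $\log(1/\varepsilon_1)<g(\beta)$.
- By (1.1), choose $m\ge1/\delta$ so that $\kappa=\lfloor\beta m\rfloor\ge1$ and $K=\binom{m+\kappa}m>\varepsilon_1^{-(m+2)}$.
- Choose $\Lambda\ge1$ and then $\theta\le1/10$ with $\varepsilon_1+7/\Lambda+3\Lambda\theta<\varepsilon$.
- Take $U$ from Lemma 5.2. For $z=(u_1,u_2,c_1,c_2)\in\mathbb R^4$ put $Z(z)=(U(z),-c_2,c_1)$. Let $A=1+2\pi\operatorname{Lip}(Z|_{\{|z|\le10\}})$.
- Take $z_1,\dots,z_K$ and $\eta$ from Lemma 5.1 with $A'=2(m+2)A$.

Let $n=\lfloor(d-4)/(m+2)\rfloor$. The last four coordinates of $x$ form the *register* $z$. Among the others we select $n$ disjoint groups $(s_i,w_i,y_i)\in\mathbb R\times\mathbb R\times\mathbb R^m$. We use the scales
$$
b_0=d^{-10},\qquad b_1=d^{-8},\qquad b_2=\frac1{\sqrt d\,\log d}.
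$$

The flow first turns the Gaussian input into a random *address* $\mathbf l\in\{1,\dots,K\}^n$. It then writes a number that depends on $\mathbf l$ into the register, and finally unpacks that number into the output.

**Step 1: the address.** Write the initial point as $x^0=\xi/\sqrt d$ with $\xi$ standard Gaussian, and put
$$
\zeta=\sqrt d\,\Psi(x^0)=\chi(|x^0|)\,\xi .
$$
Let $\xi_i$ and $\zeta_i$ denote the entries in the position of $s_i$. Let $q_1<\dots<q_{K-1}$ cut $\mathbb R$ into $K$ intervals of equal probability for $N(0,\chi(1)^2)$. Define $l_i$ as the index of the interval containing $\zeta_i$.

Let $E$ be the event that $\big||x^0|^2-1\big|\le d^{-1/4}$ and $|\zeta_i-q_l|\ge d^{-2}$ for all $i,l$. Since $\partial\zeta_i/\partial\xi_i\ge1$, each $\zeta_i$ has density at most 1. Together with Chebyshev's inequality this gives $\mathbb P(E^c)=O(d^{-1/2})$.

On $E$, the value of $l_i$ confines $\chi(1)\xi_i$ to a deterministic $o(1)$-enlargement of the corresponding interval. The $\xi_i$ are independent, so
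$$
p_*:=\max_{\mathbf l}\mathbb P(\text{address}=\mathbf l\mid E)\le(1/K+o(1))^n. \tag{5.1}
$$

We now write the address into the blocks $y_i$. Until Step 5, all statements about trajectories refer to $E$.

Contract all coordinates until $\Psi(x)=b_0\zeta$, which has length $O(\sqrt d\log d)$. Then process the groups one after another by the five operations below. While group $i$ is processed, the coordinates other than $s_i,w_i$ have squared norm $O(b_1^2d)$. Their contribution to $G$ is thus a factor $1-O(d^{-15})$.

*(a)* Run $\dot s_i=Gs_i(1-s_i^2)$ for time $10\log d$. The diffeomorphism
$$
\psi:(-1,1)\to\mathbb R,\qquad\psi(s)=s\exp\int_0^s\Big(\frac{e^{r^2/2}}{1-r^2}-1\Big)\frac{dr}r,
$$
linearizes this equation as in (2.5). Afterwards $\psi(s_i)=\zeta_i+O(d^{-13})$. The points $\psi^{-1}(q_l)$ cut $[-1,1]$ into closed intervals $I_1,\dots,I_K$. We have $s_i\in I_{l_i}$, at distance at least $cd^{-2}$ from every cut point.

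*(b)* Let $P(s)=2^{-K}\prod_l(s-\psi^{-1}(q_l))$, so that $cd^{-2}\le|P(s_i)|\le1/2$ with a new constant $c>0$. Run $\dot w_i=GP(s_i)$ for unit time. Initially $|w_i|=O(b_0\sqrt d)$. Afterwards $d^{-3}\le|w_i|<1$, and $w_i$ has the sign $(-1)^{K-l_i}$.

*(c)* Run $\dot w_i=Gw_i(1-w_i^2)$ for time $12\log d$. The other coordinates contribute a factor at least $1/2$ to $G$. Hence afterwards $|\psi(w_i)|\ge d^3$, and $w_i=(-1)^{K-l_i}+o(1)$.

*(d)* The $K$ segments $I_l\times\{(-1)^{K-l}\}$ are compact and pairwise disjoint. By the Stone–Weierstrass theorem there is a polynomial map $h:\mathbb R^2\to\mathbb R^m$, independent of $d$, with
$$
|G(s,w)h(s,w)-z_l|\le\eta/3
$$
in a neighborhood of the $l$-th segment. Run $\dot y_i=b_1G\,h(s_i,w_i)$ for unit time. Initially $|y_i|=o(b_1)$, so afterwards $|y_i/b_1-z_{l_i}|\le\eta/2$.

*(e)* Contract $(s_i,w_i)$ for time $20\log d$. This makes its norm at most $b_0$.

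By (2.3), the fields in (a) and (c) have norm $\sqrt7$, and those in (b) and (d) have norm $O(1)$. Each group therefore costs at most $90\log d+O(1)$.

Finally, expand all coordinates for time $\log(b_2/b_1)$. By (2.5) we arrive at
$$
|x|=O(1/\log d),\qquad|y_i/b_2-z_{l_i}|\le\eta\quad\text{for all }i. \tag{5.2}
$$
The length of Step 1 is at most $(90\delta+o(1))\,d\log d$.

**Step 2: the table.** This step involves no flow. Rogers (1963) proved that, for $d\ge9$ and $1<R<d$, a ball of radius $R$ can be covered by $Cd^{5/2}R^d$ unit balls, with $C$ absolute. Apply this with $R=1/\varepsilon_1$, rescale, and project the centers onto $B$. We obtain $\nu_1\in\mathcal P(B)$ with $N_1=O(d^{5/2}\varepsilon_1^{-d})$ atoms and $W_2(\nu,\nu_1)\le\varepsilon_1$.

By (5.1) and the choice of $K$, we have $N_1p_*\to0$. Assign addresses greedily to the atoms, stopping for each atom before its mass is exceeded. Assign the remaining addresses arbitrarily. This defines $\mathbf l\mapsto Y(\mathbf l)\in B$ such that the law of $Y$ given $E$ is within total variation $N_1p_*=o(1)$ of $\nu_1$.

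By (2.6), we may assume from the outset that $\int\sum_j\Psi(x)_j^4\,d\nu_1\le48/d$. Let $a(\mathbf l)\in[-1,1]^d$ be the vector $\sqrt d\,\Psi(Y(\mathbf l))/\Lambda$, with its entries clipped to $[-1,1]$ and its last four entries set to zero. By (2.7),
$$
\mathbb E\Big[\big|\Psi(Y)-\Lambda a/\sqrt d\big|^2\,\Big|\,E\Big]^{1/2}\le7/\Lambda+o(1). \tag{5.3}
$$
Let $r(\mathbf l)$ be the initial value that Lemma 5.2 gives for the sequence $a(\mathbf l)$. Let $f$ be the polynomial of Lemma 5.1 for the table $\Phi(\mathbf l)=\Psi(r(\mathbf l))$. By (5.2), $f(y/b_2)=\Phi(\mathbf l)+O(e^{-Ad})$.

**Step 3: looking up the table.** Only $u_1$ moves in this step. Let $x'$ collect the other coordinates, and put
$$
\varrho=G(x'),\qquad T=(\tfrac12+3\delta)\,\kappa n\log d .
$$
The rate $\varrho$ in (2.5) depends on the particle. We compensate for this with the entire function
$$
\Theta(w)=\exp\big(w/2+T(1-e^{-w/2})\big),\qquad\text{which satisfies}\qquad\varrho\,e^{-T}\Theta(|x'|^2)=e^{-\varrho T}.
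$$
Let $Q$ be its Taylor polynomial of degree $J=\lceil d/\sqrt{\log\log d}\,\rceil$. On the complex disc $|w|\le1/\log d$ we have $|\Theta|\le e^{O(d)}$. Cauchy's estimate and (5.2) give
$$
|Q-\Theta|(|x'|^2)\le e^{O(d)}(C/\log d)^J\le e^{-Ad},\qquad\|Q(|x'|^2)\|_1\le e^{O(d)}(d\log d)^J=d^{\,o(d)}.
$$

We claim that $p(x')=Q(|x'|^2)f(y/b_2)$ satisfies $\|Gp\|_{\mathcal H}\le e^T$. By Lemma 5.1(3), each exponent of $p$ has the form $\mathbf k=\mathbf k^0+\mathbf k^1$, where the entries of $\mathbf k^0$ are at most $\kappa$ and $|\mathbf k^1|\le2\kappa\delta n+2J$. Therefore
$$
\mathbf k!\le\mathbf k^0!\,|\mathbf k|^{|\mathbf k^1|}\le d^{\,2\kappa\delta n+o(d)},\qquad
\|p\|_1\le d^{\,o(d)}\,b_2^{-(1+2\delta)\kappa n}=d^{\,(1/2+\delta)\kappa n+o(d)}.
$$
By (2.3), $\|Gp\|_{\mathcal H}\le\|p\|_1\max\sqrt{\mathbf k!}\le d^{(1/2+2\delta)\kappa n+o(d)}$. This proves the claim for large $d$.

Now perform three operations.

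1. Contract $u_1$ for time $T+2Ad$. Since $\varrho\ge1/2$, this gives $|u_1|\le e^{-\varrho T}e^{-Ad}$.
2. Run $\dot u_1=e^{-T}Gp(x')$ for unit time. This field has norm at most 1. Since $\Theta\ge1$ on $[0,\infty)$, the equation reads
$$
\dot u_1=e^{-u_1^2/2}\,e^{-\varrho T}\big(\Phi(\mathbf l)+O(e^{-Ad})\big).
$$
Throughout, $u_1^2=O(e^{-T})=o(e^{-Ad})$. Hence afterwards $u_1=e^{-\varrho T}(\Phi(\mathbf l)+O(e^{-Ad}))$.
3. Expand $u_1$ for time $T$. By (2.5), $\Psi(u_1)=\Phi(\mathbf l)+O(e^{-Ad})$.

Thus $u_1=r(\mathbf l)+O(e^{-Ad})$. The length of Step 3 is
$$
2T+O(d)\le(1+6\delta)\beta\,d\log d+O(d).
$$

**Step 4: unpacking.** Contract all coordinates except $u_1$ for time $20\log d$, which makes their norm at most $b_0$. Next move $(u_2,c_1,c_2)$ with the field $G\cdot\big((0,1,0)-(u_2,c_1,c_2)\big)$ for time $3Ad$. Here $G\ge1/3$, so
$$
z=(r(\mathbf l),0,1,0)+O(e^{-Ad}).
$$
Let $\tilde z(\tau)$ solve $\tilde z'=Z(\tilde z)$ from this point. By the choice of $A$ and Gronwall's lemma, $\tilde z$ stays within $o(1)$ of $(u(\tau),\cos\tau,\sin\tau)$ on $[0,2\pi d]$, where $u$ is the solution in Lemma 5.2.

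Choose a polynomial $q$ on $\mathbb R^4$ with $|G(z)q(z)-1|\le\theta/2$ for $|z|\le10$. For $0\le t\le2\pi(d-4)$ run
$$
\begin{aligned}
\dot z&=G\,q(z)\,(1+c_1\sin t-c_2\cos t)\,Z(z),\\
\dot x_j&=b_1\,G\,q(z)\,u_1\,\mathbf 1\{t\in2\pi(j-1)+[\tfrac12,\tfrac32]\},\qquad j\le d-4 .
\end{aligned}
$$
This field has norm $O(1)$ at every time. Its $z$-component is a scalar multiple of $Z$. Consequently $z(t)=\tilde z(\tau(t))$ holds *exactly* for some time change $\tau$, whatever the other coordinates do.

As long as $|t-\tau|\le1/2$, we have $|Gq-1|\le\theta$ and
$$
\dot\tau=Gq\cdot\big(1+\sin(t-\tau)+o(1)\big)>0 .
$$
The right side exceeds 1 when $t-\tau=1/2$ and is below 1 when $t-\tau=-1/2$. So $|t-\tau|\le1/2$ holds throughout. During the $j$-th window we therefore have $|u_1-a_j|\le\theta+o(1)$. At the end, $|x_j/b_1-a_j|\le3\theta$ for all $j\le d-4$.

Contract the register for time $20\log d$, and then expand all coordinates for time $\log(\Lambda/(b_1\sqrt d))$. The final position $X$ satisfies
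$$
\big|\Psi(X)-\Lambda a/\sqrt d\big|\le3\Lambda\theta+o(1). \tag{5.4}
$$
The length of Step 4 is $O(d)$.

**Step 5: conclusion.** Since $\Psi^{-1}$ is 1-Lipschitz, (5.3) and (5.4) show that the law of $X$ given $E$ is within $\varepsilon_1+7/\Lambda+3\Lambda\theta+o(1)$ of $\nu$ in $W_2$.

It remains to control $E^c$. The second operation of Step 3 moves every point by at most 1. Every other field is $G$ times a polynomial whose degree is bounded by some $D$ independent of $d$. By (2.3), such a field satisfies
$$
|v(x)|\le\|v\|_{\mathcal H}\,G(x)\Big(\sum_{j\le D}\frac{|x|^{2j}}{j!}\Big)^{1/2}\le d^{-2}\|v\|_{\mathcal H}\qquad\text{for }|x|\ge3\sqrt{\log d}.
$$
The total length is below $d^2$, so $|X|\le|x^0|+3\sqrt{\log d}+2$ for every particle. Hence $\mathbb E[(1+|X|^2)\mathbf 1_{E^c}]=o(1)$, and the law of $X$ is within $\varepsilon$ of $\nu$ for large $d$.

The total length is at most $\big((1+6\delta)\beta+90\delta+o(1)\big)d\log d$. Letting $\delta\downarrow0$ and $\beta\downarrow\alpha(\varepsilon)$ proves the upper bound. ∎

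### 5.3 Metric entropy and the lower bounds

Let $\Pi$ be the nearest-point projection onto $B$. The next result, proved in Section 6, bounds the number of essentially different measures in a ball of either geometry.

**Proposition 5.3 (Entropy of balls).** *Let $0<\beta<\beta'$. There is a finite set $\mathcal N\subset\mathcal P(B)$ with*
$$
\log|\mathcal N|\le e^{(g(\beta')+o(1))d}
$$
*such that $\Pi_\#\sigma$ is within $W_2$-distance $o(1)$ of $\mathcal N$ whenever one of the following holds:*

1. *$\mathrm{Stein}(\gamma,\sigma)<\beta\,d\log d$;*
2. *$\sigma$ is the normalization of $e^f\gamma$, where $\|f\|_{\mathcal H}^2\le d^{\beta d}$ and $\int|x|^2d\sigma\le4$.*

**Proof of Theorem 4.1 and of the lower bound in Theorem 3.1.** Let $\beta<\beta'<\alpha(\varepsilon)$. Choose $\varepsilon<\varepsilon_3<\varepsilon_2<\varepsilon_1<1$ with $g(\beta')<\log(1/\varepsilon_1)$. Let $\nu$ be the empirical measure of $N=\lfloor\varepsilon_1^{-d}\rfloor$ independent uniform points $Y_i$ on the unit sphere.

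Surface area is monotone under inclusion of convex bodies. Applying this to $B\cap B(x,\varepsilon_2)\subset B(x,\varepsilon_2)$ gives $\mathbb P(|Y_i-x|\le\varepsilon_2)\le\varepsilon_2^{d-1}$ for every $x$. For each fixed $\pi\in\mathcal P(B)$, it follows that
$$
\mathbb E\,W_2^2(\pi,\nu)\ge\int\mathbb E\min_i|x-Y_i|^2\,d\pi(x)\ge\varepsilon_2^2\,(1-N\varepsilon_2^{d-1})=\varepsilon_2^2-o(1).
$$
Changing one $Y_i$ changes $W_2^2(\pi,\nu)$ by at most $4/N$. By the bounded differences inequality (McDiarmid, 1989), a downward deviation of size $t$ from the mean has probability at most $e^{-Nt^2/8}$. Thus
$$
\mathbb P\big(W_2(\pi,\nu)\le\varepsilon_3\big)\le e^{-cN}.
$$

Since $\log|\mathcal N|=o(N)$, with probability tending to one $\nu$ is at distance more than $\varepsilon_3$ from all of $\mathcal N$. Fix such a $\nu$.

If $W_2(\sigma,\nu)\le\varepsilon$, then $W_2(\Pi_\#\sigma,\nu)\le\varepsilon$ and $\int|x|^2d\sigma\le4$. For large $d$, the measure $\sigma$ can therefore satisfy neither condition of Proposition 5.3. This gives $\mathsf S_\varepsilon(\nu)\ge\beta\,d\log d$ and, by (2.2), $\mathsf F_\varepsilon(\nu)^2\ge d^{\beta d}$. ∎

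## 6 Further proofs

**Proof of Lemma 5.1.** The polynomials of degree at most $\kappa$ on $\mathbb R^m$ form a space of dimension $K$. So there are points $z_l$ and such polynomials $L_l$ with $L_l(z_{l'})=\mathbf 1\{l=l'\}$. Put $t_l=2L_l-1$ and
$$
L_{l,0}=L_l,\qquad L_{l,j}=\tfrac12\binom{2j}j4^{-j}\,t_l\,(1-t_l^2)^j\quad(j\ge1).
$$
Given $\vartheta\in(0,1/4)$, choose $\eta$ so that $|1-t_l^2|\le\vartheta$ on the $\eta$-ball around each $z_{l'}$, for all $l$. On that ball $|L_{l,j}|\le2\vartheta^j$, and the binomial series for $(1-s)^{-1/2}$ gives
$$
\sum_{j\ge0}L_{l,j}=\tfrac12(1+\operatorname{sign}t_l)=\mathbf 1\{l=l'\}.
$$
Define
$$
f(y)=\sum_{\mathbf l}\Phi(\mathbf l)\sum_{\mathbf j\in\mathbb N_0^n,\ |\mathbf j|\le\delta n}\ \prod_{i=1}^nL_{l_i,j_i}(y_i).
$$
Without the restriction on $\mathbf j$, this sum would reproduce $\Phi$ exactly on the sets in (1). The omitted terms contribute at most
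$$
2(2K)^n\sum_{|\mathbf j|>\delta n}\vartheta^{|\mathbf j|}\le2(2K)^n(2\vartheta)^{\delta n}\sum_{\mathbf j}2^{-|\mathbf j|}=2(4K)^n(2\vartheta)^{\delta n}.
$$
For small $\vartheta$ this proves (1). Property (2) holds because $\|\cdot\|_1$ is submultiplicative and the sum has at most $(4K)^n$ terms. Property (3) follows from $\deg L_{l,j}\le\kappa+2\kappa j$. ∎

**Proof of Lemma 5.2.** Let $p(s)=4\sin(4\pi s/\theta)$. It takes both values $\pm4$ on every closed interval of length $\theta/2$. Choose a smooth planar field, $2\pi$-periodic in $\tau$, that vanishes for $\tau\in[0,2]$. In the rest of the period it performs the shear $u_2\mapsto u_2-p(u_1)$ and then a quarter turn. Its period map is
$$
(u_1,u_2)\mapsto(p(u_1)-u_2,\ u_1).
$$
Solutions starting in $[-2,2]^2$ satisfy $|u|<7$ during one period.

By the Stone–Weierstrass theorem and Gronwall's lemma, there is a polynomial field $U(u,\cos\tau,\sin\tau)$ whose solutions from $[-2,2]^2$ stay within $\theta/2$ of these model solutions for one period. Let $H$ be its period map.

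Choose closed intervals $J_j\subset[-1,1]$ of length $\theta/2$ with $a_j\in J_j$. We construct nested compact intervals $R_j$ such that the curve $H^{j-1}(R_j\times\{0\})$ lies in $J_j\times[-2,2]$ and projects onto $J_j$.

Take $R_1=J_1$. Given $R_j$, apply $H$ to the curve. The second coordinate of the image lies in $[-2,2]$. Its first coordinate takes a value above $1$ and a value below $-1$, because $4-2-\theta/2>1$. By continuity, some subinterval $R_{j+1}\subset R_j$ has the required property.

Any $r\in R_N$ proves the lemma, since the model solution is at rest for the first two time units of each period. ∎

**Proof of Proposition 5.3.** In each case we attach a finite code to $\sigma$ and show that equal codes give nearby measures. We then place one representative of each code in $\mathcal N$. Put $\ell=\lfloor\beta'd\rfloor$.

*Case 1.* Let $L=\beta\,d\log d$. Parametrize a flow from $\gamma$ to $\sigma$ on $[0,L]$ so that $\|v_t\|_{\mathcal H}\le1$. By (2.4), each $v_t$ is bounded by 1 and is 1-Lipschitz.

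*Confinement.* We show that all trajectories starting in $2B$ remain in a union of $O(L^3)$ balls of a common radius $R=O(\sqrt{\log d})$. Let
$$
\eta_0=\frac1{e^2(L+1)^2},\qquad S=\Big\{y\in(L+2)B:\ \int_0^L|v_t(y)|^2dt\ge\eta_0\Big\}.
$$
Suppose that such a trajectory reaches a point $x$ with $|x|>3$. It crosses the ball $B(x,1)$ from the boundary to the center. Hence, starting from some $y$ in this ball, it is displaced by at least $1/(L+1)$ during a time interval $I$ of length at most 1. Gronwall's lemma bounds this displacement by $e\int_I|v_t(y)|\,dt$. So $y\in S$, and $x$ is within distance 1 of $S$.

Let $n_0=\lfloor2L/\eta_0\rfloor+1$. Suppose that $S$ contained $n_0$ points $y_i$ at mutual distances at least $\sqrt{2\log n_0}$. Their kernel matrix would have norm at most 2, so $\sum_i|v_t(y_i)|^2\le2$. Integration would give $n_0\eta_0\le2L$, a contradiction.

A maximal separated subset of $S$, together with the origin, now provides the centers. After increasing $R$ by 1, we may take them in $d^{-1/2}\mathbb Z^d\cap(L+3)B$.

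*Coding.* Put $R_*=\sqrt d/\log d$ and $M=\lceil Le^{(R_*+1)^2}\rceil=e^{o(d)}$. Divide $[0,L]$ into $2M$ equal steps. To each step in the second half attach its flow map. To each step in the first half attach the inverse of its flow map.

By (2.4), each such map $\phi$ is holomorphic on $\{|\operatorname{Im}z|<R_*\}$ and satisfies $|\phi(z)-z|\le1$ there. Expand $\phi-\mathrm{id}$ about one of the centers $c$. Cauchy's estimate on complex lines bounds its homogeneous term of degree $j$ by $(|z-c|/R_*)^j$. On the complex ball of radius $R+1$ about $c$, truncation at degree $\ell$ therefore has error at most
$$
\Delta=\Big(\frac{R+1}{R_*}\Big)^{\ell}=d^{-(\beta'/2+o(1))d}.
$$
The truncations have supremum norm at most 2 on that ball. They lie in a real vector space of dimension $D=d\binom{d+\ell}d$, so they admit a $\Delta$-net with at most $(5/\Delta)^D$ elements.

The code consists of the centers and of one net element for each step and center. By (1.1), the logarithm of the number of codes is at most
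$$
O(L^3)\big(d\log d+MD\log(5/\Delta)\big)=e^{(g(\beta')+o(1))d}.
$$

*Comparison from the midpoint.* Consider two flows with the same code. On the real balls of radius $R$, their step maps satisfy $|\phi-\tilde\phi|\le4\Delta$ and, by Cauchy's estimate, $\|D\phi-D\tilde\phi\|_{\rm op}\le4\Delta$.

Let $\Omega$ be the image of $2B$ under the first flow at time $L/2$. From a point $y\in\Omega$, follow both flows forward to time $L$ and backward to time $0$. The first trajectory stays in the balls, and every step map is $e^{L/(2M)}$-Lipschitz on $\mathbb R^d$. At all grid times the two trajectories are thus within distance
$$
\omega=4M\Delta e^{L/2}=d^{-((\beta'-\beta)/2+o(1))d}.
$$

For either flow, the density at $y$ at time $L/2$ equals the Gaussian density at the backward endpoint times the Jacobian determinants of the $M$ backward steps. Cauchy's estimate gives $\|D\phi-I\|_{\rm op}\le1/2$ and $\|D^2\phi\|\le1$ on $\mathbb R^d$. The logarithms of the two densities therefore differ by $O(Md\omega)=o(1)$ on $\Omega$.

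Since $\gamma(2B)=1-o(1)$, the two midpoint laws can be coupled to agree, at a point of $\Omega$, with probability $1-o(1)$. On that event the final positions differ by at most $\omega$. After projection onto $B$, the final laws are $o(1)$-close in $W_2$.

*Case 2.* Truncate the basis expansion of $f$ at degree $\ell$. On $\{|x|\le\log d\}$ the error is at most
$$
d^{\beta d/2}\Big(\sum_{j>\ell}\frac{(\log d)^{2j}}{j!}\Big)^{1/2}=d^{(\beta-\beta'+o(1))d/2}=o(1).
$$
The truncations lie in a ball of radius $d^{\beta d/2}$ in a subspace of $\mathcal H$ of dimension $\binom{d+\ell}d$. Use a $1/d$-net of this ball as the set of codes. Its cardinality obeys the required bound.

Two functions with the same code differ by $o(1)$ on $\{|x|\le\log d\}$. Both normalized measures give this set mass at least $1-4/\log^2d$. They are therefore $o(1)$-close in total variation, and their projections are $o(1)$-close in $W_2$. ∎

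**Proof of Theorem 3.3.** Fix a large integer $m$, a large $\Lambda$ and a small $\theta>0$. By (2.6) we may assume $\int\sum_jx_j^4\,d(\mu+\nu)\le54/d$.

Let $n=\lfloor d/(m+2)\rfloor$ and split $x=(y,s)$ with $y=(y_1,\dots,y_n)\in(\mathbb R^m)^n$. For large $d$, the vector $s$ has at most $3d/m$ entries. Among them we select disjoint pairs $s_1,\dots,s_n\in\mathbb R^2$. By (2.7),
$$
\|s\|_{L^2_\mu}\le4m^{-1/4},\qquad\|s\|_{L^2_\nu}\le4m^{-1/4}. \tag{6.1}
$$

*A Lipschitz displacement.* Let $\mu'$ and $\nu'$ be the $y$-marginals. Then $|D\mu'|(\mathbb R^{mn})\le d^2$. By Brenier's theorem (1991), the optimal map from $\mu'$ to $\nu'$ is $\nabla\varphi$ for a convex $\varphi$, which we may take 1-Lipschitz on $\mathbb R^{mn}$. Its displacement $V_0=\nabla\varphi-\mathrm{id}$ satisfies $\|V_0\|_{L^2_{\mu'}}\le W_2(\mu,\nu)\le4$.

For smooth convex $\varphi$ we have $\|D^2\varphi\|_{\rm op}\le\operatorname{tr}D^2\varphi$. Integration by parts then gives, for every vector $e$,
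$$
\int|\nabla\varphi(y+e)-\nabla\varphi(y)|\,d\mu'\le|e|\int_0^1\!\!\int\operatorname{tr}D^2\varphi(y+te)\,d\mu'\,dt\le|e|\,d^2 .
$$
The bound extends to general $\varphi$ by mollification.

Let $\mathcal T$ be the average of $\nabla\varphi$ over balls of radius $d^{-3}$. It is $d^4$-Lipschitz and lies within $o(1)$ of $\nabla\varphi$ in $L^2_{\mu'}$. Let $u=(u_1,\dots,u_n)$ be $\sqrt d\,(\mathcal T-\mathrm{id})$ with its entries clipped to $[-\Lambda,\Lambda]$. By (2.7),
$$
\|u/\sqrt d-V_0\|_{L^2_{\mu'}}\le21/\Lambda+o(1). \tag{6.2}
$$

*Encoding each block by an angle.* Cover $[-\Lambda,\Lambda]^m$ by the cubes $C_l=o_*+\theta(l+[0,1)^m)$. Here $o_*\in[0,\theta)^m$ is an offset, and $l$ ranges over a fixed finite subset of $\mathbb Z^m$. Choose distinct unit vectors $\omega_l\in\mathbb R^2$ and a polynomial map $h:\mathbb R^2\to\mathbb R^m$ with $h(\omega_l)=\theta l$. These choices do not depend on $d$ or $o_*$.

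Call block $i$ *good* at $y$ if $u_i(y)$ is at distance at least $1/d$ from all cube boundaries. By averaging over the offset, we can choose $o_*$ so that the expected fraction of blocks that are not good is $O(1/d)$.

Define $\iota=\omega_l\min\{1,d\cdot\operatorname{dist}(\cdot,\partial C_l)\}$ on $C_l$. Let $F_i$ be $\iota\circ u_i$ times a 1-Lipschitz cutoff that equals 1 for $|y|\le2$ and 0 for $|y|\ge3$. Then $|F_i|\le1$ and $\operatorname{Lip}F_i\le d^6$.

Convolve $F_i$ in each variable with the probability density proportional to $(\sin(d^8t)/t)^4$, and call the result $f_i$. Then $\|f_i-F_i\|_\infty=O(1/d)$, and $\hat f_i$ is supported in $[-4d^8,4d^8]^{mn}$. With $N=d^{18}$, formula (2.3) gives
$$
\|G(s)f_i(y)\|_{\mathcal H}\le e^{4d^{17}}\,6^{d/2}\le e^N/d .
$$

*The flow.* We perform four operations, and first follow the particles that start in $2B$. During the first three operations $y$ is fixed and $G\ge1/8$.

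1. Contract $s$ for time $20N$. Then $|s|\le e^{-2N}$. By (6.1), the kinetic length is at most $32m^{-1/4}$.
2. Run $\dot s_i=e^{-N}G(s)f_i(y)$ for all $i$ and unit time. Then $s_i=e^{-N}(F_i(y)+o(1))$. The kinetic length is $o(1)$.
3. With $b=d^{-20}$, run $\dot s_i=Gs_i(1-|s_i|^2/b^2)$ for time $20N$. This preserves the direction of $s_i$ and multiplies $|s_i|^2/(b^2-|s_i|^2)$ by at least $e^{5N}$. So $|s_i|\le b$ always, and $s_i/b=\omega_l+o(1)$ for every good block with $u_i\in C_l$. The kinetic length is at most $20Nb\sqrt d=o(1)$.
4. Let $V=d^{-1/2}(h(s_i/b))_{i\le n}$. Its norm is bounded by a constant $R_0$ independent of $d$. Choose a Taylor polynomial $q$ of $e^{w/2}$ with $1-\theta\le e^{-w/2}q(w)\le1$ for $0\le w\le(2+R_0)^2$. Run $\dot y=G\,q(|y|^2)\,V$ for unit time.

In the last operation, each particle moves along a straight line with velocity between $(1-2\theta)V$ and $V$. On good blocks, each entry of $h(s_i/b)$ is within $2\theta+o(1)$ of the corresponding entry of $u_i$. Together with (6.2), this gives
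$$
\|(V-V_0)\mathbf 1_{2B}\|_{L^2_\mu}\le21/\Lambda+2\theta+o(1).
$$

The second field has norm at most 1. The other three are $G$ times polynomials of bounded degree whose coefficients are polynomially bounded in $d$. By (2.3), the total length is at most $d^{C_1}$, with $C_1=C_1(m,\Lambda,\theta)$.

By (2.4) and the tail condition on $\mu$, the particles that start outside $2B$ contribute $O(d^{C_1}e^{-\sqrt d/2})=o(1)$ both to the kinetic length and to the endpoint error.

Let $\sigma$ be the final law, and compare each final position with $(\nabla\varphi(y),0)$. Using (6.1), we obtain an absolute constant $C_0$ such that, with $\varepsilon'=C_0(m^{-1/4}+\Lambda^{-1}+\theta)$,
$$
W_2(\sigma,\nu)\le\varepsilon'+o(1),\qquad\text{kinetic length}\le W_2(\mu,\nu)+\varepsilon'+o(1).
$$
Choose the parameters so that $\varepsilon'\le\varepsilon/2$, and put $C=2C_1+2$. For $\lambda\le d^{-C}$ and large $d$, (2.1) gives
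$$
W_2(\mu,\nu)-\varepsilon\le W_2(\mu,\sigma)\le W_\lambda(\mu,\sigma)\le W_2(\mu,\nu)+\varepsilon .\qquad∎
$$

## 7 Discussion

Kernelization modifies the Wasserstein and Fisher–Rao metrics by the same formula, yet the resulting distances differ exponentially in high dimension. Growth fields add over time, so reweighting inherits the limits of linear approximation. Transport maps compose, and composition reduces the cost to a logarithm of the linear cost.

Theorems 3.1 and 3.3 are existence results. Their fields contain exponentially many coefficients and require very high precision. They do not give an efficient sampler, and they do not show that Stein variational gradient descent finds a short path.

They do limit what the geometry alone can explain. Stein distance cannot yield superpolynomial lower bounds for sampling on the ball at fixed accuracy. Likewise, a bound on the RKHS length of a generative flow stops restricting the attainable distributions, at accuracy $\varepsilon$, once it exceeds $(\alpha(\varepsilon)+o(1))\,d\log d$.

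We have not determined the optimal exponent $C(\varepsilon)$ in Theorem 3.3, the sharp radius for the kernels of Remark 3.4, or whether the exponent in Theorem 4.1 is attained.

## Appendix: Other related works

The Stein distance is the quotient of the right-invariant distance used in diffeomorphic shape analysis. For Sobolev metrics in fixed dimension, Bruveris and Vialard (2017) study completeness and Bauer and Maor (2021) study the diameter. Cheng et al. (2026) identify the minimal time for approximation by flows with a geodesic distance and compute it for one-dimensional ReLU fields. Constructive controllability results for neural flows include Ruiz-Balet and Zuazua (2023) and Geshkovski and Ruiz-Balet (2026).

Several of our devices have precedents.

- Squeezing, acting and expanding appears in Jerrard and Maor (2019). Shortening a transformation by conjugation underlies distortion in diffeomorphism groups (Calegari and Freedman, 2006).
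- Storing many outputs in one real number is the bit extraction method of Bartlett, Maiorov and Meir (1998).
- Ill-conditioned coupling layers and space-filling curves are used for generative networks by Koehler, Mehta and Risteski (2021) and by Bailey and Telgarsky (2018), respectively.
- The truncated product of sign series in Lemma 5.1 is due to Sherstov (2013).
- Counting Taylor coefficients to bound metric entropy goes back to Kolmogorov and Tikhomirov (1959).
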